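# Exact least quantile regression below the $n^p$ barrier for every sampling distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mazumder (2014) showed how to solve the Least Quantile of Squares (LQS) problem to provable optimality for any dataset and under polyhedral constraints. For the Least Median of Squares (LMS) problem with $n$ observations and $p$ coefficients, the best published exact running time is $O(n^p)$. We give a branch-and-bound algorithm that is also exact on every dataset. For fixed $p\ge2$ and an i.i.d. sample from *any* distribution, it runs in time $O(n^{p-1+\varepsilon})$ with high probability. Under a leverage condition on the covariates alone, the time is $O(n^{p/2+\varepsilon})$. A polynomial saving remains when an adversary replaces $n^{1-\Omega(1)}$ observations. Lowering either exponent would lower the exponent of affine degeneracy testing.

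## 1. Introduction

We observe pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$, $i=1,\dots,n$, and wish to fit a linear model. Throughout, $p\ge2$ and the first coordinate of every $\mathbf x_i$ is one. Write $\mathbf X$ for the model matrix and $r_i(\beta)=y_i-\mathbf x_i'\beta$ for the residuals.

One outlier can move the least squares fit arbitrarily far. Rousseeuw (1984) therefore proposed minimizing the $q$th smallest absolute residual $|r_{(q)}|$. With side constraints, this is the LQS problem

$$
\Theta=\min_{\beta\in P}|r_{(q)}(\beta)|,\qquad P=\{\beta:\mathbf A\beta\le\mathbf b\}\ne\emptyset. \tag{1.1}
$$

The case $q=\lceil n/2\rceil$ is the LMS problem.

Bertsimas and Mazumder (2014) solve (1.1) by mixed integer optimization. Their Theorem 4.1 is the identity

$$
\Theta=\min_{|I|=q}\ \min_{\beta\in P}\|\mathbf y_I-\mathbf X_I\beta\|_\infty, \tag{1.2}
$$

stated there for $P=\mathbb R^p$. It shows that a Chebyshev fit to some subsample is optimal, whether or not the data are in general position. It does not bound the work needed to find and certify that subsample, beyond enumeration.

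### Related work

Stromberg (1993) computes the LMS fit by enumerating Chebyshev fits. Edelsbrunner and Souvaine (1990) obtain time $O(n^2)$ for $p=2$. For every fixed $p$, Erickson, Har-Peled and Mount (2006) obtain $O(n^p\log n)$, and Bernholt (2005) obtains expected time $O(n^p)$. Erickson et al. also approximate the LMS value in time roughly $n^{p-1}$. They show that both exponents are optimal in the worst case, under a conjecture on affine degeneracy.

Faster methods exist when $n-q$ is small [Matoušek (1995), Chan (2005)], but they do not help for LMS. Mount et al. (2007) found empirically that an exact branch-and-bound method for $p=2$ is fast on many input distributions. Puerto and Torrejon (2024) give further integer formulations of LQS. Meng, Gómez and Mazumder (2026) combine branch-and-bound with hyperplane arrangements for least trimmed squares.

### Related approaches in optimization

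Randomness often separates the best solution of a discrete problem from its competitors. This is the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Beier and Vöcking (2006) use it to turn low-precision algorithms into exact ones, and Block et al. (2022) prove a related stability property of Gaussian processes. We use the same principle, together with a small-ball estimate of Littlewood–Offord type [see Halász (1977)]. Geometric tools are credited where they are used.

### What this paper is about

We show that random sampling alone makes the search in (1.2) polynomially cheaper. We assume no linear model, density, general position or unique population minimizer. In particular, the regularity conditions of the asymptotic theory [Kim and Pollard (1990)] play no role.

The data model is as follows. An *original sample* of size $n$ is drawn i.i.d. from an arbitrary distribution, which may depend on $n$. An adversary inspects it and replaces at most $g$ observations. The algorithm sees only the result and does not know $g$. Contamination by a mixture component, in any proportion, is already covered by $g=0$. So is a bootstrap resample of an arbitrary dataset.

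Fix $\gamma>0$ and assume $\gamma n<q\le n$. Let $\mathbf X^\circ$ be the model matrix of the original sample. Its *leverage ratio* $\kappa\in[1,\infty]$ is the least $\kappa\ge1$ such that

$$
\|\mathbf X^\circ v\|_\infty\le\kappa\,\|\mathbf X^\circ_Iv\|_\infty\quad\text{for all }v\in\mathbb R^p\text{ and all }|I|\ge q-\gamma n,
$$

with $\kappa=\infty$ if no finite value works.

### Contributions

1. We give an algorithm that solves (1.1) exactly on every dataset and maintains valid bounds on $\Theta$ while it runs (Theorem 3.2).
2. We prove that, with high probability, its running time is
$$
O\Big(n^{\varepsilon}\min\big\{(g+1)\,n^{p-1},\ (g+1)^p\kappa^p\,n^{p/2}\big\}\Big) \tag{1.3}
$$
(Theorem 5.1). For example, the exact LMS line of any i.i.d. sample takes time $O(n^{1+\varepsilon})$. The case $g=n$ recovers the worst-case exponent $p$.
3. We show that for $g=0$ the exponents $p-1$ and $p/2$ are both optimal, unless affine degeneracy can be tested polynomially faster than is now known (Theorem 5.2).

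### Structure of the paper

Section 2 sets up the geometry. Section 3 describes the algorithm. Section 4 studies near-optimal fits to random samples. Section 5 proves the upper and lower bounds, and Section 6 concludes.

## 2. Geometric formulation

We treat $p$, $\gamma$, the number of rows of $\mathbf A$, and parameters $\varepsilon,c,\delta>0$ as constants, and we take $n$ large. The notation $\widetilde O$ hides powers of $\log n$. Put $R=n^\delta$. In $R^{O(1)}$, the exponent depends on $p$ only. Time is measured on a real RAM that finds roots of bounded-degree polynomials in constant time, as is usual for parametric search.

Fix $t\ge0$. The *position* of observation $i$ at $\beta$ records which of $r_i>t$, $|r_i|\le t$ and $r_i<-t$ holds. In the middle case, $i$ is an *inlier*. Let $N_t(\beta)$ count the inliers, and put $N_t(\tau)=\max_{\beta\in\tau}N_t(\beta)$. Then

$$
\Theta\le t\iff N_t(P)\ge q.
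$$

A *cell* is a relatively open simplex in $\mathbb R^p$, of any dimension. An observation *crosses* a cell if it is an inlier at some but not all of its points. Equivalently, one of its hyperplanes $r_i=\pm t$ meets the cell without containing it. An observation that does not cross a cell has constant position on it.

### 2.1. Splitting a cell

We use random sampling as in Clarkson (1987). Let $\Lambda$ be a list of at most $m$ observations that cross a cell $\tau$. To *split $\tau$ with size bound $m$*, draw each member of $\Lambda$ independently with probability $\min\{1,CR\log n/m\}$, where $C$ is a large constant.

The hyperplanes of the drawn observations cut the closure of $\tau$ into a polytopal complex. Triangulate its faces in order of increasing dimension, coning each from its lexicographically smallest vertex. The resulting cells inside $\tau$ are its *children*.

The children partition $\tau$, and no drawn observation crosses one. Each child is spanned by the smallest vertices of a chain of faces, and lies in the relative interior of the largest of these faces.

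A *test set* is a subset of $\Lambda$ that, for some $t\ge0$, consists of one of the following:

- the members that cross a given cell;
- the members whose position differs at two given points;
- the members whose inlier status differs at two given points.

The draw is *regular* if:

- at most $3CR\log n$ members are drawn;
- every test set of size greater than $m/R$ contains a drawn member;
- every test set of size at most $2m/R$ contains at most $6C\log n$ drawn members.

After a regular draw, each child is crossed by at most $m/R$ members of $\Lambda$. Regularity does not depend on $t$.

**Lemma 2.1.** *Let $|\Lambda|\le2n$. For any constant $c'$, if $C$ is large enough, the draw is regular with probability at least $1-n^{-c'}$. This also holds with any number at least one in place of $R$.*

*Proof.* A test set is determined by the signs of $r_i(v)\pm t$ at no more than $p+1$ points $v$. These are $O(n)$ affine functions of $O(1)$ variables, so there are $n^{O(1)}$ test sets. By the Chernoff bounds, each requirement fails with probability at most $n^{-C}$. Take a union bound. ∎

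### 2.2. Counting children

**Lemma 2.2.** *Suppose at most $\rho\ge2$ observations are drawn. Let $\beta_0\in\tau$ and $\ell\ge1$.*

*(a) There are $O(\rho^{\dim\tau})$ children. A hyperplane that does not contain $\tau$ meets $O(\rho^{p-1})$ of them.*

*(b) The points at which at most $\ell$ drawn observations differ in position from $\beta_0$ meet $O(\ell^p\rho^{\lfloor p/2\rfloor})$ children.*

*(c) Suppose some observation is an inlier throughout $\tau$. Then the points at which at most $\ell$ drawn observations differ in inlier status from $\beta_0$ meet $O(\ell^p\rho^{p-1}\log^{p-1}\rho)$ children.*

*Proof.* Assume $\dim\tau\ge1$ and work in the affine hull of $\tau$. Each statement counts the children that meet some set $Z\subseteq\tau$. We first reduce this to counting vertices in a simple arrangement.

For each face $F$ of the complex whose relative interior meets $Z$, choose a point $z_F$ in that intersection. Move the facets of $\tau$ slightly inward to obtain a closed simplex $\tau'$, and translate each drawn hyperplane slightly. Choose all displacements generically. Then $z_F$ is interior to a full-dimensional polytope $Q'_F\subseteq\tau'$ of the new, simple arrangement.

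Describe $Q'_F$ by one inequality per hyperplane, and undo the displacements. This gives a polytope $Q_F$ having $F$ as a face. For small displacements, every feasible basis of $Q'_F$ is a feasible basis of $Q_F$. Hence the normal fan of $Q'_F$ refines that of $Q_F$.

Every chain of cones in the coarser fan contains, dimension for dimension, a chain in the finer fan, and that chain determines it. The finer fan is simplicial, so $Q_F$ has $O(1)$ chains of faces per vertex of $Q'_F$. Moreover, $Q'_F$ determines $Q_F$, and each vertex belongs to at most $2^p$ polytopes. Thus $Z$ meets $O(V)$ children, where $V$ is the number of distinct vertices of the polytopes $Q'_F$.

*Part (a).* There are $O(\rho^{\dim\tau})$ vertices in all. The zone theorem [Edelsbrunner, Seidel and Sharir (1993)] states that, in an arrangement of $k$ hyperplanes in $\mathbb R^d$, the polytopes met by one further hyperplane have total complexity $O(k^{d-1})$. This gives the second statement.

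*Part (b).* We associate open sets, called *obstacles*, with each drawn observation:

- if it is an inlier at $\beta_0$, take $\{r_i>t\}$ and $\{r_i<-t\}$;
- if $r_i(\beta_0)>t$, take $\{r_i<t\}$ and $\{r_i<-t\}$;
- if $r_i(\beta_0)<-t$, take $\{r_i>-t\}$ and $\{r_i>t\}$.

Choose the displacements so that every obstacle shrinks. The *depth* of a point is the number of obstacles containing it. Each $z_F$ has depth at most $2\ell$, and therefore so does each vertex of $Q'_F$.

Following Clarkson and Shor (1989), retain each obstacle with probability $1/(2\ell+1)$. A vertex of depth at most $2\ell$ becomes a vertex of depth zero with probability $\Omega(\ell^{-p})$. The vertices of depth zero belong to a single polytope with $O(\rho)$ facets. By the upper bound theorem there are $O(\rho^{\lfloor p/2\rfloor})$ of them. This proves (b).

*Part (c).* By (a), we may assume $\dim\tau=p$. Let $r_0$ be the residual of an observation that is an inlier throughout $\tau$. Then $t>0$, and $|r_0|\le t-2\eta$ on $\tau'$ for some $\eta>0$.

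For an inlier at $\beta_0$, use the same two obstacles as in (b). For any other drawn observation, use the single slab $\{|r_i|<t\}$. Shrink the obstacles by changing each threshold by less than $\eta$. Each $z_F$ then has depth at most $\ell$.

There are $O(\rho^{p-1})$ vertices on the boundary of $\tau'$. By the sampling argument in (b), it remains to show that every subfamily of obstacles has $O(\rho^{p-1}\log^{p-1}\rho)$ interior vertices of depth zero. We use a charging scheme in the manner of Tagansky (1996).

Call a flat *vertical* if it is parallel to the intercept axis. The function $r_i-r_0$ is constant along that axis, so $W_i=\{r_i=r_0\}$ is vertical when nonempty. Our choice of $\eta$ gives the following property:

$$
r_i-r_0\text{ has strictly opposite signs at points of }\tau'\text{ on opposite sides of slab }i. \tag{2.1}
$$

Consider $\mathbb R^p$ and all nonempty intersections of the $W_i$. By genericity, the arrangement is simple in each of these flats. Let $f_d(k)$ be the largest number of vertices of depth zero interior to $\tau'$, over such flats of dimension $d$ and subfamilies of $k$ obstacles. We claim that

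$$
f_d(k)=O(k^{d-1}\log^{d-1}k).
$$

On a vertical line, (2.1) shows that the points of depth zero in $\tau'$ form an interval. Hence $f_1(k)\le2$.

Now let $d\ge2$ and $k\ge d$. Fix a flat and a subfamily, and let $V_0,V_1$ count its interior vertices of depths zero and one. At a vertex of depth zero, choose one of the $d$ incident obstacles. Move into it along the line defined by the other $d-1$ boundaries, and stop at the next hyperplane. Each of these $dV_0$ moves ends in one of three ways.

1. It reaches the boundary of $\tau'$. Each line carries at most two such moves, so there are $O(k^{d-1})$ of them.
2. It reaches the opposite side of the slab $i$ that it entered. By (2.1), it passes through $W_i$. The crossing point is a vertex of depth zero for the other obstacles, in a vertical flat of dimension $d-1$. There are at most $2kf_{d-1}(k-1)$ such moves.
3. It reaches a different obstacle, at a vertex of depth one. The move arrives from outside that obstacle, so each such vertex is reached at most $d$ times.

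By induction, $V_1\ge V_0-O(k^{d-1}\log^{d-2}k)$. Deleting one obstacle uniformly at random leaves, in expectation, $(1-d/k)V_0+V_1/k$ vertices of depth zero. Therefore

$$
\frac{k-d+1}{k}\,f_d(k)\le f_d(k-1)+O(k^{d-2}\log^{d-2}k).
$$

Dividing by $\binom{k-1}{d-1}$ gives

$$
\frac{f_d(k)}{\binom{k}{d-1}}\le\frac{f_d(k-1)}{\binom{k-1}{d-1}}+O\Big(\frac{\log^{d-2}k}{k}\Big).
$$

Since $f_d(d-1)=0$, summing over $k$ proves the claim. ∎

## 3. A branch-and-bound method

A split *fails* if more than $3CR\log n$ observations are drawn, or if some child is crossed by more than $m/R$ members of the list. Both conditions are checked. After a failure, the algorithm abandons its work and solves (1.2) by enumeration. A regular draw never fails.

### 3.1. Bounding the number of inliers in a cell

The next procedure alternates splitting with compression of the data. Matheny and Phillips (2021) use this idea to approximate maximum halfspace discrepancy. We compress deterministically, so that the bounds are always valid.

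We use the partition theorem of Matoušek (1992). Given $M$ points in $\mathbb R^p$, counted with multiplicity, and an integer $2\le k<M$, one can partition them in time $O(M^{1+\delta})$ into classes with sizes in $[k,2k)$. Each class lies in a relatively open simplex, and any hyperplane meets without containing only $O((M/k)^{1-1/p})$ of these simplices.

**Lemma 3.1.** *Let $\tau$ be a cell crossed by at most $m$ observations, where $1\le m\le n$. Suppose we are given these observations and the number that are inliers throughout $\tau$. For $\Delta\ge1/2$, unless a split fails, we can compute integers $L,U$ and a point $\beta\in\tau$ such that*

$$
L\le N_t(\beta)\le N_t(\tau)\le U\le L+\Delta
$$

*in time $(m+(m/\Delta)^p)R^{O(1)}$.*

*Proof.* Put $J=\lceil1/\delta\rceil+1$, $\eta=\Delta/(2J+2)$ and $w_i=m(2/R)^i$. We build a tree of cells rooted at $\tau$. A node at level $i$ holds a base count and a list of at most $\mu_i$ crossing observations. Each has weight at most $u_i$, where $\mu_iu_i=w_i$. Initially $\mu_0=m$ and $u_0=1$.

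If $w_i\le\eta$, the node is a leaf. This happens by level $J$. Otherwise put $s_i=C'(w_i/\eta)^p$, with $C'$ a large constant.

If $\mu_i\le2s_i$, keep the list and set $k=1$. If $\mu_i>2s_i$, set $k=\lfloor\mu_i/s_i\rfloor$ and apply the partition theorem to the list, viewing each observation as the point of $\mathbb R^p$ given by its response and nonconstant covariates. A list of at most $k$ items forms one class. Replace each class by one member carrying its total weight.

For any $\beta$, the inliers lie between two hyperplanes in this space. Compression therefore changes their total weight by at most

$$
O\big((\mu_i/k)^{1-1/p}\big)\cdot2ku_i=O(w_is_i^{-1/p})\le\eta.
$$

In both cases the list now has at most $\mu_i/k\le2s_i$ items, each of weight at most $2ku_i$. Split the cell with size bound $\mu_i/k$. Each child receives the items that cross it, and adds to the inherited base count the weight of the items that are inliers throughout it. The invariant holds with $\mu_{i+1}=\mu_i/(kR)$ and $u_{i+1}=2ku_i$.

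On every leaf, the base count differs from $N_t$ by at most $(J+1)\eta=\Delta/2$. If $a$ is the largest base count, return $L=\lceil a-\Delta/2\rceil$, $U=\lfloor a+\Delta/2\rfloor$, and the barycenter of a leaf attaining $a$.

By Lemma 2.2(a), level $i$ has $\widetilde O((m/w_i)^p)$ nodes. For $i\ge1$, each receives $O((Rw_i/\eta)^p)$ items, and the work per item and per node is $R^{O(1)}$. The root costs $mR^{O(1)}$. Summing over the levels gives the bound. ∎

### 3.2. Main description of the algorithm

Intersect $P$ with $[-B,B]^p$, where $B$ is a symbol and comparisons are decided as $B\to\infty$. Any finite run agrees with the run for every sufficiently large real $B$. By (1.2), such a box contains an optimal solution. Triangulate this polytope into $O(1)$ *root cells*, and put

$$
m_j=\frac{n}{R^j},\qquad \Delta_j=\max\Big\{\frac12,\ \frac{\sqrt{m_j}}{R^{p+2}}\Big\}.
$$

> **Algorithm 1** (deciding whether $\Theta\le t$). Start with the root cells. For $j=0,1,\dots$:
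>
> 1. Apply Lemma 3.1 to every current cell, with $m=m_j$ and $\Delta=\Delta_j$.
> 2. If some cell has $L\ge q$, return "yes" and its point.
> 3. Discard the cells with $U<q$. The others are the *survivors at level $j$*. If there are none, return "no."
> 4. Split each survivor with size bound $m_j$, using all observations that cross it. Its children become the current cells.

A survivor has integer bounds $L<q\le U\le L+\Delta_j$. Hence

$$
\Delta_j\ge1,\qquad m_j\ge R^{2p+4},\qquad |N_t(\tau)-q|\le\Delta_j. \tag{3.1}
$$

In particular, there are $O(1)$ levels. No point with $q$ inliers is ever discarded, so the answer is correct.

After a "yes," we compute the Chebyshev fit over $P$ to the inliers of the returned point. This takes time $O(n)$ [Megiddo (1984)] and gives a real vector with objective value at most $t$.

To find $\Theta$ we use parametric search [Megiddo (1983)]. All trees above have bounded height, so their vertices are rational functions of $(t,B)$ of bounded degree. Thus $t$ influences Algorithm 1 only through signs of bounded-degree polynomials in $t$.

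These sign tests can be grouped into $R^{O(1)}$ successive batches. Indeed, all cells on a level can be processed together, one triangulation takes $R^{O(1)}$ steps, and all observations can be compared with all children in one batch. Compression does not involve $t$.

> **Algorithm 2** (solving the LQS problem).
>
> 1. Run Algorithm 1 at $t=0$. If it answers "yes," return the resulting fit. Otherwise set $t_1=0$, and let $t_2$ be the objective value of any point of $P$.
> 2. Simulate Algorithm 1 for an unspecified $t\in(t_1,t_2)$. For each batch, sort the roots of its polynomials in $(t_1,t_2)$ and perform binary search on them with Algorithm 1. A "yes" lowers $t_2$ to the tested root, and a "no" raises $t_1$ to it. Once no root remains inside the interval, resolve the batch.
> 3. Return the fit associated with the final $t_2$.

**Theorem 3.2.** *For every dataset and every outcome of the draws, Algorithm 2 returns an optimal solution of (1.1). Throughout step 2 it maintains $t_1<\Theta\le t_2$. Unless a split fails, its time is at most $R^{O(1)}$ times the largest cost of one of its runs of Algorithm 1, including the simulated run.*

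*Proof.* The updates preserve $t_1<\Theta\le t_2$. The simulated run is a valid run for every $t$ in the final open interval, so all these values have the same answer. That answer is "no," because $\Theta>t_1$. Hence $\Theta=t_2$.

Each batch requires $O(\log n)$ calls to Algorithm 1, and sorting the roots adds a logarithmic factor. ∎

## 4. Properties of near-optimal fits for arbitrary distributions

This section concerns the original sample. We write $N_t^\circ$ for its inlier count, and $d_t^\circ(\beta,\beta')$ for the number of its observations whose inlier status differs at $\beta$ and $\beta'$. We prove two properties.

1. The nearly best points of any cell have only boundedly many substantially different inlier sets (Theorem 4.1).
2. The leverage ratio lets us pass from inlier status to position (Lemma 4.2).

**Theorem 4.1.** *There is a constant $K=K(p,\delta,c)$ with the following property. Let $R^{2p+4}\le m\le n$ and $\Delta=\sqrt m/R^{p+2}$. For an i.i.d. sample from any distribution, with probability $1-O(n^{-c})$, the following holds for all $t\ge0$ and all cells $\tau$ crossed by at most $2m$ observations: the set*

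$$
\{\beta\in\tau:N_t^\circ(\beta)\ge N_t^\circ(\tau)-3\Delta\}
$$

*does not contain $K+1$ points at pairwise $d_t^\circ$-distance greater than $m/R$.*

*Proof.* *Step 1: a random selection from a fixed list.* Draw $2n$ observations, and select each independently with probability $1/2$. Exactly $n$ are selected with probability at least $1/(2n+1)$. Conditionally on this event, they form an i.i.d. sample.

It therefore suffices to fix an arbitrary list of $2n$ observations and prove failure probability $O(n^{-c-1})$ for the unconditioned selection. Below, $N_t^\circ$ and $d_t^\circ$ count selected observations.

*Step 2: reduction to one pair $(t,\tau)$.* The failure event for $(t,\tau)$ depends only on the family of inlier sets that points of $\tau$ induce on the full list. In barycentric coordinates $\lambda$ for the vertices $v_a$ of $\tau$,

$$
r_i(\beta)\pm t=\sum_a\lambda_a\big(r_i(v_a)\pm t\big).
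$$

The sign vectors attained by these linear forms, together with the coordinate forms $\lambda_a$, are determined by the signs of the maximal minors of their coefficient matrix. These minors are $O(n^{p+1})$ bounded-degree polynomials in $t$ and the $v_a$.

A family of $M$ bounded-degree polynomials in a fixed number $e$ of variables has $O(M^e)$ sign patterns [Matoušek (2002), Section 6.2]. Thus only $O(n^{a_0})$ pairs $(t,\tau)$ need be considered, where $a_0$ depends only on $p$. Fix one.

If more than $8m$ members of the full list cross $\tau$, the probability that at most $2m$ of them are selected is at most $e^{-m}$. This is negligible. Assume that at most $8m$ cross $\tau$.

*Step 3: failure forces many independent near-ties.* Let $D$ be a positive integer, to be chosen, and put $K=2^D$ and $\theta=2^{-K-1}$. By Lemmas 2.1 and 2.2(a), we can fix a partition of $\tau$ into $\widetilde O(R^p)$ subcells, each crossed by at most

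$$
\frac{\theta m}{2(D+1)R}
$$

members of the full list.

Call a tuple $(\sigma_0,\dots,\sigma_D)$ of subcells *independent* if the list contains disjoint sets $A_1,\dots,A_D$ such that:

- each $A_b$ has at least $\theta m/(2R)$ members;
- throughout $\sigma_a$, all members of $A_b$ have the same constant inlier indicator $w_{ab}\in\{0,1\}$;
- the matrix $(w_{ab}-w_{0b})_{a,b=1}^D$ is nonsingular.

This property does not depend on the selection.

Suppose that points $\beta_0,\dots,\beta_K$ witness failure. Classify the full list by inlier status at these points. There are at most $1/\theta$ classes. Call a class *large* if it has at least $\theta m/R$ members.

Any two of the points disagree on more than $m/R$ observations, and hence on some large class. Their indicator vectors on the large classes are therefore distinct. An affine space of dimension $e$ contains at most $2^e$ zero-one vectors, since it projects injectively onto some $e$ coordinates. So $D+1$ of our vectors are affinely independent. Relabel the corresponding points $\beta_0,\dots,\beta_D$, and choose $D$ large classes that give a nonsingular matrix of differences.

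Let $\sigma_a$ be the subcell containing $\beta_a$. Remove from the chosen classes every observation that crosses some $\sigma_a$. At least $\theta m/(2R)$ members of each class remain, so $(\sigma_0,\dots,\sigma_D)$ is independent. Since each $\sigma_a$ contains a nearly best point of $\tau$,

$$
|N_t^\circ(\sigma_a)-N_t^\circ(\sigma_0)|\le3\Delta,\qquad a=1,\dots,D. \tag{4.1}
$$

*Step 4: independent near-ties are unlikely.* Fix an independent tuple and its sets $A_b$. Condition on the selection outside these sets, and let $Y_b$ count the selected members of $A_b$. The $Y_b$ are independent binomial variables, and

$$
N_t^\circ(\sigma_a)=\text{constant}_a+\sum_{b=1}^Dw_{ab}Y_b.
$$

By nonsingularity, the differences in (4.1) determine $(Y_1,\dots,Y_D)$. They are integers and $\Delta\ge1$, so (4.1) permits at most $(7\Delta)^D$ values of this vector. Each $Y_b$ takes any given value with probability at most $|A_b|^{-1/2}$. Hence (4.1) has probability

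$$
O\big((\Delta\sqrt{R/m})^D\big)=O\big(R^{-(p+3/2)D}\big).
$$

There are $\widetilde O(R^{p(D+1)})$ tuples. The failure probability for $(t,\tau)$ is thus $\widetilde O(R^{p-3D/2})$. Choosing $D$ with $\delta(3D/2-p)>a_0+c+1$ completes the proof. ∎

**Lemma 4.2.** *Suppose $\kappa<\infty$, and fix $t\ge0$ and $B$. The points of $P\cap[-B,B]^p$ with $N_t^\circ\ge q-\gamma n/2$ can be partitioned into $\widetilde O(\kappa^p)$ groups with the following property. If an original observation has the same inlier status at two points of one group, it has the same position at both.*

*Proof.* Apply Lemmas 2.1 and 2.2(a) to the root cells with $2/\gamma$ in place of $R$. This gives $\widetilde O(1)$ cells, each crossed by at most $\gamma n/2$ original observations.

If such a cell contains one of the stated points, at least $q-\gamma n$ observations are inliers throughout it. Its diameter in the seminorm $\|\mathbf X^\circ\cdot\|_\infty$ is then at most $2\kappa t$. A volume comparison in the column space of $\mathbf X^\circ$ covers it by at most $(4\kappa+1)^p$ sets of diameter at most $2t$. For $t=0$, one set suffices. Within such a set, no residual can be above $t$ at one point and below $-t$ at another. ∎

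## 5. Computational complexity

### 5.1. Running time

**Theorem 5.1.** *Fix $p\ge2$ and $\gamma,\varepsilon,c>0$. Let $\gamma n<q\le n$, and let $P$ have a bounded number of constraints. Suppose the data arise from an i.i.d. sample from any distribution by at most $g$ adversarial replacements. For suitable $\delta$ and $C$, Algorithm 2 always returns an optimal LQS solution, and with probability $1-O(n^{-c})$ its running time is both*

*(a) $O\big((g+1)\,n^{p-1+\varepsilon}\big)$, and*

*(b) $O\big((g+1)^p\kappa^p\,n^{p/2+\varepsilon}\big)$.*

*The constants do not depend on the distribution or the adversary.*

*Proof.* The algorithm makes $n^{O(1)}$ splits before finishing or failing, each with fresh randomness. By Lemma 2.1, we may assume that all draws are regular. We may also assume the conclusion of Theorem 4.1 for each $m_j\ge R^{2p+4}$.

By Theorem 3.2, it suffices to bound one run of Algorithm 1 at an arbitrary $t$. Let $S_j$ be its number of survivors at level $j$. Since $p\ge2$, Lemma 3.1 bounds its cost by

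$$
R^{O(1)}\Big(n^{p/2}+\sum_jS_j\,m_j^{p/2}\Big). \tag{5.1}
$$

Let $E$ list the at most $2g$ deleted or inserted observations. A survivor at level $j$ is *clean* if at most $\Delta_j$ members of $E$ cross it. A point is *$j$-good* if $N_t\ge q-\Delta_j$ there. By (3.1), every survivor at level $j$ or $j+1$ contains a $j$-good point.

Consider a clean survivor $\tau$ at level $j$. It is crossed by at most $m_j+\Delta_j\le2m_j$ original observations, and $N_t-N_t^\circ$ varies by at most $\Delta_j$ on it. By (3.1), each of its $j$-good points satisfies

$$
N_t^\circ(\beta)\ge N_t^\circ(\tau)-3\Delta_j.
$$

Take any set $Z$ of these points, and choose a maximal subset with pairwise $d_t^\circ$-distances greater than $m_j/R$. Theorem 4.1 gives:

$$
\text{every point of }Z\text{ is within }d_t^\circ\text{-distance }m_j/R\text{ of one of at most }K\text{ centers in }Z. \tag{5.2}
$$

In the observed data, a point and its center differ in inlier status on at most $m_j/R+\Delta_j\le2m_j/R$ observations. By regularity, only $O(\log n)$ of these are drawn when $\tau$ is split.

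*Part (a).* In a survivor at level $j\ge1$, at least $q-\Delta_j-m_j>0$ observations are inliers throughout. Apply Lemma 2.2(c) to each center in (5.2), with $Z$ the set of all $j$-good points of the cell. It follows that a clean survivor at such a level has $\widetilde O(R^{p-1})$ surviving children.

By Lemma 2.2(a), applied level by level, each member of $E$ crosses $\widetilde O(R^{(p-1)j})$ cells at level $j$. Hence only $\widetilde O(gR^{(p-1)j})$ survivors at that level are not clean. Each has $\widetilde O(R^p)$ children. Thus $S_0=O(1)$, $S_1=\widetilde O(R^p)$ and, for $j\ge1$,

$$
S_{j+1}\le\widetilde O(R^{p-1})\,S_j+\widetilde O\big(gR^{(p-1)j+p}\big).
$$

Since there are $O(1)$ levels, $S_j=\widetilde O((g+1)R^{(p-1)j+1})$. Also $p/2\le p-1$, so

$$
R^{(p-1)j}m_j^{p/2}\le n^{p-1}.
$$

Therefore (5.1) is at most $(g+1)n^{p-1}R^{O(1)}$. Choose $\delta$ small enough in terms of $p$ and $\varepsilon$.

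*Part (b).* We may assume $\kappa<\infty$. We may also assume $g\le\sqrt n$, since otherwise (a) implies (b). Every $j$-good point then has $N_t^\circ\ge q-\gamma n/2$, so it belongs to a group from Lemma 4.2.

Let $T_j$ count the pairs $(G,\tau)$ in which $G$ is a group, $\tau$ is a survivor at level $j$, and $G\cap\tau$ contains a $j$-good point. Then $S_j\le T_j$ and $T_0=\widetilde O(\kappa^p)$. Replacing the cell of a pair at level $j+1$ by its parent gives a pair at level $j$.

If $\Delta_j\ge2g$, all survivors at level $j$ are clean. Apply (5.2) to the $j$-good points of $G\cap\tau$. By Lemma 4.2, each differs *in position* from its center on at most $m_j/R+\Delta_j\le2m_j/R$ observed points. Regularity and Lemma 2.2(b) give

$$
T_{j+1}\le\widetilde O(R^{p/2})\,T_j.
$$

At the remaining levels, use $T_{j+1}\le\widetilde O(R^p)T_j$. By (3.1), only levels with $1\le\Delta_j<2g$ matter. If there are $u$ of them, then $R^{u/2}\le2(g+1)\sqrt R$, because $\Delta_j$ decreases by the factor $\sqrt R$ in this range. Their additional factor $R^{pu/2}$ is thus $O((g+1)^pR^{p/2})$. Consequently,

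$$
S_j=\widetilde O\big((g+1)^p\kappa^pR^{p(j+1)/2}\big).
$$

Since $R^{pj/2}m_j^{p/2}=n^{p/2}$, substitution in (5.1) proves (b). ∎

**Corollary 1.** *Fix a distribution for which $\|\mathbf x\|$ has finite moments of all orders and*

$$
\sup_{v\ne0}\Pr(\mathbf x'v=0)<\alpha.
$$

*For $q\ge\alpha n$, the exact LQS fit to an i.i.d. sample can be computed in time $O(n^{p/2+\varepsilon})$ with probability $1-O(n^{-c})$. The conditional distribution of $y$ given $\mathbf x$ is arbitrary, and the constants may depend on the distribution of $\mathbf x$.*

*Proof.* Choose $\gamma>0$ so that the supremum is less than $\alpha-2\gamma$. There is an $\eta>0$ such that $\Pr(|\mathbf x'v|<\eta)\le\alpha-2\gamma$ for all unit vectors $v$. Otherwise, compactness and Fatou's lemma would give a unit vector with $\Pr(\mathbf x'v=0)\ge\alpha-2\gamma$.

By the Vapnik–Chervonenkis inequality, except with exponentially small probability, fewer than $(\alpha-\gamma)n$ rows have $|\mathbf x_i'v|<\eta$, simultaneously for all unit $v$. Then $\kappa\le\max_i\|\mathbf x_i\|/\eta$. By Markov's inequality, this is at most $n^{\varepsilon/(2p)}$ with probability $1-O(n^{-c})$. Apply Theorem 5.1(b) with $\varepsilon/2$. ∎

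### 5.2. Optimality of the exponents

The *affine degeneracy problem in $\mathbb R^d$* asks whether $d+1$ of $s$ given integer points lie on a hyperplane. It is solvable in time $O(s^d)$, and we know of no algorithm with a smaller exponent. The related 3SUM hypothesis was recently refuted [Alman and Vassilevska Williams (2026)], so we state our lower bounds as unconditional reductions. They adapt the worst-case constructions of Erickson, Har-Peled and Mount (2006) to random samples.

**Theorem 5.2.** *Let $q=\lceil n/2\rceil$, $P=\mathbb R^p$, $g=0$ and $a\ge1$. Suppose that an algorithm, uniformly over distributions, returns an optimal fit in time $O(n^a)$ with probability at least $0.9$.*

*(a) Affine degeneracy in $\mathbb R^p$ can then be decided with bounded error in time $O(s^{2a})$. This remains true if failures on samples with $\kappa>\kappa_0$ are disregarded, where $\gamma=1/4$ and $\kappa_0$ depends only on $p$.*

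*(b) If $p\ge3$, affine degeneracy in $\mathbb R^{p-1}$ can be decided with bounded error in time $O((s\log s)^a)$.*

*Proof.* Try each coordinate as the response. In dimension $d$, it then suffices to decide whether some $d+1$ of the equations $v_i=\mathbf a_i'z$ have a common solution, where $\mathbf a_i\in\mathbb Z^d$ has first coordinate one. Repetition controls the error over the $d$ trials.

*Part (a).* Rescale the nonconstant coordinates so that $\|\mathbf a_i\|_\infty\le1$. By Cramer's rule, we can compute in time $O(s)$ a number $T>0$ such that, if a solution exists, one satisfies $\|z\|_1+\max_i|v_i|\le T$.

Fix $10p$ vectors $\mathbf e_j\in\{1\}\times[-1,1]^{p-1}$, any $p$ of which are linearly independent. Form a population of pairs $(y,\mathbf x)$ consisting of:

- $(v_i+T,\mathbf a_i)$ and $(v_i-T,\mathbf a_i)$, for every $i$;
- $s$ copies each of $(0,\mathbf e_j)$ and $(3T,\mathbf e_j)$, for every $j$;
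- $(3lT,\mathbf e_1)$, for $l=2,\dots,2p+2$.

Its size is $W=2s+20ps+2p+1$. Take $t=T$. For each $j$, the last two items contribute at most $s$ inliers. The $i$th pair in the first item contributes two inliers exactly when $v_i=\mathbf a_i'\beta$.

In a "no" instance, every $\beta$ therefore has at most $s+p+10ps=(W-1)/2$ inliers. In a "yes" instance, the bounded solution covers every $(0,\mathbf e_j)$, at least one member of each pair, and both members of $p+1$ pairs. It has at least $(W+1)/2$ inliers.

Draw $n=C_1W^2$ observations uniformly from this population, with $C_1$ a large constant. Uniform deviations over a class of bounded VC dimension have expectation $O(n^{-1/2})$. Hence, with probability at least $0.99$, the frequencies of all inlier sets and all sets $\{|\mathbf x'v|<\eta\}$ are within $1/(4W)$ of their population values. On this event, $\Theta\le T$ exactly in a "yes" instance.

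It remains to bound $\kappa$. There is an $\eta=\eta(p)>0$ such that, whenever $\|v\|_1=1$, at most $p-1$ of the $\mathbf e_j$ satisfy $|\mathbf e_j'v|<\eta$. The population fraction with $|\mathbf x'v|<\eta$ is thus at most $(2ps+2p+1)/W\le1/5$. On the event above, the sample fraction is below $1/4$. Hence $\kappa\le1/\eta=:\kappa_0$.

*Part (b).* Now $d=p-1$. By Cramer's rule, we can compute $H$ so large that any subsystem solvable with errors at most $2/H$ is exactly solvable. Take $n=\lceil C_2s\log s\rceil$, and generate observations of two types:

- with probability $3/4$, take $\mathbf x=(1,\mathbf 0)$ and $y$ uniform on $\{1,\dots,n^3\}/n^3$;
- with probability $1/4$, take $\mathbf x=(1,H\mathbf a_i)$ and $y=Hv_i$, with $i$ uniform.

For large $C_2$, with probability at least $0.99$, the responses of the first type are distinct and every index $i$ occurs $(1\pm\frac1{4p})\frac n{4s}$ times. Assume this event. At least $q$ observations have the first type, and fewer than $q$ have the second.

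An optimal fit $(\beta_1,z)$ therefore has $\Theta\le1/2$ and $|\beta_1|\le3/2$. Its inliers of the second type satisfy $|v_i-\mathbf a_i'z|\le2/H$, so their equations are consistent.

Let $\mu$ be the largest number of observations of the second type whose equations are consistent. Let $w(k)$ be half the length of the shortest interval containing $k$ responses of the first type. This function is strictly increasing.

The value $w(q-\mu)$ is attainable. Choose $\beta_1$ as the midpoint of the corresponding interval, solve the consistent equations, and subtract $\beta_1/H$ from the first coordinate of $z$. On the other hand, an optimal fit with $\mu'$ inliers of the second type has value at least $w(q-\mu')$. Hence $\mu'=\mu$.

Any $p$ indices occur more often in total than any $p-1$ indices. The optimal fit therefore covers at least $p$ distinct indices exactly in a "yes" instance. ∎

## 6. Conclusions

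1. The LQS problem can be solved exactly, without general position and with a bounded number of linear constraints, in time $O(n^{p-1+\varepsilon})$ with high probability under every sampling distribution, provided $q$ is proportional to $n$.
2. A condition on the covariates alone lowers the exponent to $p/2$. As guarantees uniform over distributions, both exponents are optimal unless affine degeneracy testing can be improved polynomially.
3. A polynomial saving persists under $n^{1-\Omega(1)}$ adversarial replacements. We do not claim that the dependence on $g$ in (1.3) is optimal, and we do not improve the worst-case exponent $p$.
4. The constants in the analysis are very large, so the results do not establish a practical advantage over mixed integer solvers.

## References

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

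Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**.

Bernholt, T. (2005). Computing the least median of squares estimator in time $O(n^d)$. *Proc. ICCSA*.

Bertsimas, D. and Mazumder, R. (2014). Least quantile regression via modern optimization. *Ann. Statist.* **42**, 2494–2525.

Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. *Proc. COLT*.

Chan, T. M. (2005). Low-dimensional linear programming with violations. *SIAM J. Comput.* **34**, 879–893.

Clarkson, K. L. (1987). New applications of random sampling in computational geometry. *Discrete Comput. Geom.* **2**.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**.

Edelsbrunner, H., Seidel, R. and Sharir, M. (1993). On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* **22**.

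Edelsbrunner, H. and Souvaine, D. L. (1990). Computing least median of squares regression lines and guided topological sweep. *J. Amer. Statist. Assoc.* **85**.

Erickson, J., Har-Peled, S. and Mount, D. M. (2006). On the least median square problem. *Discrete Comput. Geom.* **36**.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* **8**.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**.

Matheny, M. and Phillips, J. M. (2021). Approximate maximum halfspace discrepancy. *Proc. ISAAC*.

Matoušek, J. (1992). Efficient partition trees. *Discrete Comput. Geom.* **8**.

Matoušek, J. (1995). On geometric optimization with few violated constraints. *Discrete Comput. Geom.* **14**.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.

Megiddo, N. (1983). Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* **30**.

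Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM* **31**.

Meng, X., Gómez, A. and Mazumder, R. (2026). Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

Mount, D. M., Netanyahu, N. S., Romanik, K., Silverman, R. and Wu, A. Y. (2007). A practical approximation algorithm for the LMS line estimator. *Comput. Statist. Data Anal.* **51**.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**.

Puerto, J. and Torrejon, A. (2024). A fresh view on least quantile of squares regression based on new optimization approaches. arXiv:2410.17793.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79**.

Stromberg, A. J. (1993). Computing the exact least median of squares estimate and stability diagnostics in multiple linear regression. *SIAM J. Sci. Comput.* **14**.

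Tagansky, B. (1996). A new technique for analyzing substructures in arrangements of piecewise linear surfaces. *Discrete Comput. Geom.* **16**.
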